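\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\Tn}[1]{\Big|\!\Big|\!\Big|#1\Big|\!\Big|\!\Big|}
\newcommand{\ip}[2]{\langle\!\langle #1,#2\rangle\!\rangle}

\title{ParaBlock in One Norm: A Short Proof and a Correction\\
of the Convergence Theorem for Parallel Block Coordinate\\ Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

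\begin{document}
\maketitle

\begin{abstract}
Federated block coordinate descent trains a large model one block at a time.
ParaBlock (Wang, Cao and Chen) hides the communication cost of this scheme by
letting clients compute while their previous update is being averaged. However,
its convergence proof takes several pages and two nested recursions. We give a
proof of about one page with no auxiliary lemma. It measures the whole trajectory
in one Hilbert norm, in which a single triangle inequality controls both local
drift and staleness. We also show that the published inequality is false as
printed, for two separate reasons: a heterogeneity term is missing, and one
constant is too small. Our theorem makes these two corrections and otherwise
dominates the published bound. It uses the same assumptions, allows a wider range
of learning rates, and gives the same $\cO(1/\sqrt{TKN})$ rate.
\end{abstract}

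\section{Introduction}

Federated learning (FL) \citep{mcmahan} alternates between local training on the
clients and averaging on a server. For very large models, even one block of
parameters is slow to transmit. ParaBlock \citep{parablock} therefore trains the
next block while the update to the previous one is in transit, and repairs the
local model when the average arrives. The main theorem of that paper (Theorem~5.3)
says that this delay preserves the $\cO(1/\sqrt T)$ rate for smooth non-convex
objectives.

However, the proof is long. It unrolls one recursion over local steps to bound the
client drift. That bound involves the updates of the previous round, which require
a second recursion over rounds. A further lemma bounds the averaged update, and
the three estimates are then substituted into the descent inequality.

We avoid both recursions by averaging over rounds before estimating anything.
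After this averaging, a delay of one round costs nothing. Our contributions are
the following.
\begin{itemize}
\item We prove the convergence of ParaBlock from two scalar inequalities, one for
drift and one for descent (Theorem~\ref{thm:main}). The complete argument is
Section~\ref{sec:norm} together with Appendix~\ref{app:proof}.
\item We show that the published inequality cannot be proved verbatim. Our bound
exceeds it in two places, and for each we give an explicit instance that violates
the published version (Section~\ref{sec:counter}).
\item We recover the published inequality with its exact constants on an explicit
range of learning rates, and we recover its asymptotic rate
(Corollaries~\ref{cor:published} and~\ref{cor:rate}).
\end{itemize}

\section{Related Works}

\textbf{Overlapping communication and computation}
With one block and global learning rate $1$, ParaBlock is the CoCoD-SGD method of
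\citet{shen}. Apart from \citet{parablock}, theirs is the closest analysis. It
follows the mean of the local models through every local step, so it bounds a
different average of gradients, and it covers neither blocks nor a global learning
rate. Related methods appear in \citet{overlap} and \citet{dga}. More recently,
\citet{zhou} analyze a decentralized method with a single step size,
\citet{loscar} treat sparse averaging with homogeneous data and bounded second
moments, and \citet{parablockpp} study a different, hierarchical algorithm inspired
by ParaBlock. We know of no other proof or correction of the ParaBlock theorem.

\medskip\noindent
\textbf{Proof techniques for FL}
Combining the descent inequality \citep{ghadimi} with a bound on client drift is
the standard plan \citep{scaffold,reddi,yang}, and we keep it. Bounding the summed
drift by a fraction of itself is also known \citep{shen,fednova}. Doing so with
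norms of entire trajectories is a small-gain argument, as used for linear rates by
\citet{nedic}. Triangle inequalities for root-mean-square errors appear, for
example, in \citet{michelusi}. What we add is a choice of norm and a splitting of
the gradient under which local drift, staleness and update size need only one
estimate.

\medskip\noindent
\textbf{Lower bounds for FL}
Our first counterexample uses a piecewise quadratic to create bias, a device known
from lower bounds for FedAvg \citep{glasgow}. The noise in the second is unbiased
random rounding, as in gradient quantization \citep{qsgd}.

\section{Preliminaries and Motivations}

There are $N$ clients, and the objective is $f=\frac1N\sum_{i=1}^N f_i$ on $\RR^d$,
where $f_i(\theta)=\EE_{\xi\sim\mathcal D_i}f_i(\theta;\xi)$. We write
$f_*=\inf f>-\infty$ and $\cF=f(\theta_0)-f_*$. The coordinates are divided into $B$
blocks. Round $t$ trains block $b_t$, and $P_t$ is the orthogonal projection onto
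that block. The block may be chosen by any rule, deterministic or random, that does
not look at the samples of round $t$ or later. As usual, each sample
$\xi^i_{t,k}\sim\mathcal D_i$ is drawn afresh, independently of the past and of the
other clients.

\medskip\noindent
\textbf{The ParaBlock updates}
Let $\eta_l,\eta>0$ be the local and global learning rates. Set
$\theta^i_0=\theta_0$ and $\Delta^i_{-1}=\Delta_{-1}=0$. In round $t=0,\dots,T-1$,
client $i$ starts at $\theta^i_{t,0}=\theta^i_t$ and takes $K$ local steps
\begin{equation}\label{eq:local}
\theta^i_{t,k+1}=\theta^i_{t,k}-\eta_l g^i_{t,k},\qquad
g^i_{t,k}=P_t\nabla f_i(\theta^i_{t,k};\xi^i_{t,k}).
\end{equation}
With $\Delta^i_t=-\eta_l\sum_{k<K}g^i_{t,k}$ and $\Delta_t=\frac1N\sum_i\Delta^i_t$,
the server and client models become
\begin{equation}\label{eq:global}
\theta_{t+1}=\theta_t+\eta\Delta_t,\qquad
\theta^i_{t+1}=\theta^i_t+\eta\Delta^i_t+\eta(\Delta_{t-1}-\Delta^i_{t-1}).
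\end{equation}
This is the recursion analyzed in Appendix~B.2 of \citet{parablock}. In particular,
if $b_t=b_{t-1}$, both increments are added to that block.

\medskip\noindent
\textbf{The published bound}
The quantity to be bounded is
\[
G^2=\frac1T\sum_{t=0}^{T-1}\EE\|\nabla_{b_t}f(\theta_t)\|^2
   =\frac1T\sum_{t=0}^{T-1}\EE\|P_t\nabla f(\theta_t)\|^2 .
\]
Under Assumptions~\ref{as:smooth}--\ref{as:var} below and the conditions
\begin{equation}\label{eq:oldsteps}
\eta_l\le\frac1{22KL},\qquad \eta\eta_l\le\frac1{4KL},
\end{equation}
\citet{parablock} state that $G^2\le R$, where
\begin{align}
R={}&\frac{8\cF}{\eta\eta_lTK}+40\eta_l^2L^2K(\sigma^2+6K\sigma_g^2)
 +\Big(8\eta^2\eta_lL^2K+\frac{\eta L}2\Big)\frac{\eta_l}N\sigma^2\notag\\
&+64\eta_l^2\eta^2L^2K\big[\sigma^2+10\eta_l^2L^2K^2(\sigma^2+6K\sigma_g^2)\big].
\label{eq:R}
\end{align}
If $\eta_l\to0$ with $\eta\eta_l$ fixed, every term of $R$ that contains the
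heterogeneity $\sigma_g$ vanishes. Yet each client still takes its own step
$\eta\Delta^i_t$ before the average arrives, so the clients remain apart.
Section~\ref{sec:counter} turns this observation into a counterexample.

\section{The trajectory norm: A new view of ParaBlock}\label{sec:norm}

\textbf{Local and global models}
Subtracting the two updates in \eqref{eq:global} and telescoping gives
$\theta^i_{t+1}-\theta_{t+1}=\eta(\Delta^i_t-\Delta_t)$. Hence, as in
\citet{parablock},
\begin{equation}\label{eq:gap}
\theta^i_{t+1}=\theta_t+\eta\Delta^i_t,\qquad
\theta^i_{t,k}-\theta_t=\eta(\Delta^i_{t-1}-\Delta_{t-1})-\eta_l\sum_{j<k}g^i_{t,j}.
\end{equation}

\noindent
\textbf{One norm for all rounds and clients}
For families $x=(x^i_t)$ of square-integrable random vectors, indexed by
$0\le t<T$ and $1\le i\le N$, put
\[
\ip xy=\frac1{TN}\sum_{t,i}\EE\langle x^i_t,y^i_t\rangle,\qquad \tn x^2=\ip xx .
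\]
Let $\bar x$ be the family obtained by replacing each $x^i_t$ with its mean over
the clients. The maps $x\mapsto\bar x$ and $x\mapsto x-\bar x$ are orthogonal
projections. Delaying a family by one round, with zero inserted at $t=0$, only
drops its last round from the sum. Thus \emph{averaging, centering and delaying do
not increase the norm}. The staleness term in \eqref{eq:gap} is the family
$(\eta\Delta^i_t)$, centered and delayed.

\medskip\noindent
\textbf{Splitting the gradient at the server model}
For $0\le k<K$, write the family $g_k=(g^i_{t,k})$ as $g_k=u+w_k+e_k$, where
\begin{equation}\label{eq:split}
u^i_t=P_t\nabla f_i(\theta_t),\qquad
w^i_{t,k}=g^i_{t,k}-P_t\nabla f_i(\theta^i_{t,k}),\qquad
e^i_{t,k}=P_t\big(\nabla f_i(\theta^i_{t,k})-\nabla f_i(\theta_t)\big).
\end{equation}
Note that $G=\tn{\bar u}$. The part $u$ is known at the start of the round, so it
is orthogonal to the noise $w_k$. All effects of local steps and staleness lie in
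the error $e_k$, for which the triangle inequality will be enough.

\section{Theoretical Analysis}

We use the two assumptions of \citet{parablock} unchanged. The results of this
section are proved in Appendix~\ref{app:theory}.

\begin{assumption}[Smoothness]\label{as:smooth}
Each gradient $\nabla f_i$ is $L$-Lipschitz on $\RR^d$.
\end{assumption}

\begin{assumption}[Bounded Variance]\label{as:var}
For every $\theta$ and $i$, we have $\EE\nabla f_i(\theta;\xi)=\nabla f_i(\theta)$,
\[
\EE\|\nabla f_i(\theta;\xi)-\nabla f_i(\theta)\|^2\le\sigma^2
\quad\text{and}\quad
\frac1N\sum_{j=1}^N\|\nabla f_j(\theta)-\nabla f(\theta)\|^2\le\sigma_g^2 .
\]
\end{assumption}

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:smooth}--\ref{as:var} hold and that
$(1+\eta)\eta_lKL\le\frac3{10}$. Then for all $T,K,N\ge1$ and every block schedule,
\begin{equation}\label{eq:main}
\frac1T\sum_{t=0}^{T-1}\EE\|\nabla_{b_t}f(\theta_t)\|^2
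\le\frac{4\cF}{\eta\eta_lTK}+\frac{\eta\eta_lL\sigma^2}N
+12(1+\eta)^2\eta_l^2L^2K(\sigma^2+K\sigma_g^2).
\end{equation}
\end{theorem}

Since $\frac1{22}+\frac14<\frac3{10}$, the theorem covers every pair of learning
rates allowed by \eqref{eq:oldsteps}.

\begin{corollary}[The published form]\label{cor:published}
Under Assumptions~\ref{as:smooth}--\ref{as:var} and \eqref{eq:oldsteps},
\begin{equation}\label{eq:corrected}
G^2\le R+24\eta^2\eta_l^2L^2K^2\sigma_g^2+\frac{\eta\eta_lL\sigma^2}{2N}.
\end{equation}
The first added term can be deleted if $\eta\le3$. The second can be deleted if
$\eta\eta_lKLN\ge\frac1{80}$. If both conditions hold, then $G^2\le R$.
\end{corollary}

\begin{corollary}[Rate]\label{cor:rate}
Treat $L$ as a constant, and take $\eta=\Theta(\sqrt{KN})$ and
$\eta_l=\Theta(1/(K\sqrt T))$. Once $T$ exceeds a constant multiple of $KN$,
Theorem~\ref{thm:main} gives
\[
G^2=\cO\bigg(\frac{\cF+\sigma^2}{\sqrt{TKN}}+\frac{N\sigma^2+KN\sigma_g^2}T\bigg).
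\]
If $\cF+\sigma^2>0$, then for sufficiently large $T$ the term $KN\sigma_g^2/T$ may be
replaced by $\sigma_g^2/T$. This is the bound in Corollary~5.4 of \citet{parablock}.
\end{corollary}

\begin{remark}[Source of the two corrections]
The added terms in \eqref{eq:corrected} match two slips in \citet{parablock}.
First, the proof of their Lemma~C.2 replaces $\nabla_{b_t}f_i(\theta^i_{t,0})$ by
$\nabla_{b_t}f(\theta^i_{t,0})$ without paying $\sigma_g^2$. Second, in the final
division by $\eta\eta_lK/8$, the $\sigma^2/N$ term is not multiplied by $8$. With
that factor restored, their coefficient of $\eta\eta_lL\sigma^2/N$ is $4$, whereas
ours is $1$.
\end{remark}

\begin{remark}[The best noise coefficient]
The same argument gives any coefficient greater than $\frac12$, at the price of
larger constants in the other terms of \eqref{eq:main} (Appendix~\ref{app:half}).
By Proposition~\ref{prop:noise}, the printed value $\frac12$ itself cannot be reached.
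\end{remark}

\section{Counterexamples}\label{sec:counter}

This section shows that neither added term in \eqref{eq:corrected} can be deleted
in general. It is not used in the proof of Theorem~\ref{thm:main}. We write
$\alpha=\eta\eta_lK$.

\subsection{The missing heterogeneity term}

\begin{proposition}\label{prop:het}
Let $K\ge1$, let $N$ be even and let $\alpha\le\frac18$. There is an instance with
$d=B=2$, $L=2$, $\sigma=0$ and $\sigma_g^2=\frac92$ such that, for every $T$ and every
block schedule,
\[
G^2\ge\frac{\alpha^2}5=\frac1{90}\,\eta^2\eta_l^2L^2K^2\sigma_g^2 .
\]
For $\alpha=\frac18$, $\eta=300$ and $T\ge160$, conditions \eqref{eq:oldsteps} hold
and $G^2>R$.
\end{proposition}

\begin{proof}
Let $z$ be the sum of the two coordinates, and let
$H(z)=\int_0^z\min\{1,\max\{0,r\}\}\,dr$. Half of the clients have loss $z+H(z)$,
the others have loss $-z$, and all gradients are exact. Then $f=H(z)/2$, $f_*=0$ and
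$\nabla f_i-\nabla f=\pm(1+H'(z)/2)(1,1)$, so the assumptions hold with the stated
constants. The two partial derivatives of each loss are equal, so the evolution of
$z$ does not depend on the schedule.

Start at $z_0=\alpha$. In round $0$, a client of the first kind moves left and sees
derivatives in $[1,1+\alpha]$. Let $1+c$ be their mean. The other clients always see
$-1$. The server moves to $z_1=\alpha-\alpha c/2\in[\frac{15}{16}\alpha,\alpha]$. By
\eqref{eq:gap}, clients of the first kind start round $1$ at
$\alpha-\alpha(1+c)\le0$.

Suppose they start a round at $z\le0$ while the server is at $z_1$. Then they see
derivative $1$ throughout the round, so the updates of the two kinds cancel and the
server stays at $z_1$. They start the next round at $z_1-\alpha\le0$. By induction,
$z_t=z_1$ for all $t\ge1$, and $G^2\ge(15\alpha/32)^2>\alpha^2/5$.

Finally, $\cF=\alpha^2/4$ and $\alpha L\le\frac14$, so \eqref{eq:R} gives
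$R\le2\alpha/T+8640\,\alpha^2/\eta^2$. For the stated parameters this is at most
$0.196\,\alpha^2$.
\end{proof}

\subsection{The noise coefficient}

\begin{proposition}\label{prop:noise}
For every $C\ge0$ there is an instance with $d=B=K=L=\eta=1$ and $N=2$ that
satisfies Assumptions~\ref{as:smooth}--\ref{as:var} and \eqref{eq:oldsteps}, and for
which $G^2>R+C\eta_l^2(\sigma^2+\sigma_g^2)$ for all large $T$.
\end{proposition}

\begin{proof}
Fix $0<\delta<1/(240+C)$ and let $0<\alpha=\eta_l<\delta$. Let $f'$ be the triangle
wave given by $f'(x)=x$ on $[-1,1]$ and $f'(x+2)=-f'(x)$. Then $f$ is periodic and
$1$-smooth. Put $f_{1,2}(x)=f(x)\pm\delta x/\alpha$, so that $\sigma_g=\delta/\alpha$.
Let $S$ be the set of points at distance $\delta$ from an odd integer. On $S$ we have
$|f'|=1-\delta$. Start at $\theta_0=1+\alpha/(1+\alpha)$, which is not in $S$.

Choose a smooth function $\varphi$ with $|\varphi'|\le1$, $\varphi'(\theta_0)=0$ and
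$\varphi'=\operatorname{sign}f'$ on the discrete set $S$. Let $\xi$ be Bernoulli with
mean $\alpha(1-\delta)/4$, and set
\[
f_i(x;\xi)=f_i(x)+\big(4\xi/\alpha-(1-\delta)\big)\varphi(x).
\]
Its gradient is unbiased, has variance at most $\sigma^2:=4(1-\delta)/\alpha$, and is
exact at $\theta_0$. For $x\in S$ we have
$\alpha f_i'(x;\xi)=\pm\delta+4\xi\operatorname{sign}f'(x)$.

Since $f'(\theta_0)=1/(1+\alpha)$, the first round gives $\theta_1=1$ and
$\theta^i_1=1\mp\delta\in S$. Suppose that $\theta_t$ is an odd integer and both
$\theta^i_t$ lie in $S$. Then $\Delta^i_t\in\mp\delta+4\mathbb Z$ and
$\Delta_t\in2\mathbb Z$, so by \eqref{eq:global} and \eqref{eq:gap} the same holds at
$t+1$. Thus $|f'(\theta_t)|=1$ for all $t\ge1$, and $G^2\to1$ as $T\to\infty$.

On the other hand, $\alpha\sigma^2=4(1-\delta)$ and $\alpha^2\sigma_g^2=\delta^2$, so
\[
\lim_{T\to\infty}\big(R+C\alpha^2(\sigma^2+\sigma_g^2)\big)
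=1-\delta+(240+C)\delta^2+\cO(\alpha).
\]
This is less than $1$ when $\alpha$ is small enough.
\end{proof}

\section{Conclusion}

In a norm that averages over rounds, the staleness of ParaBlock is no harder to
bound than ordinary local drift. Convergence then follows from one drift inequality
and one descent inequality. The resulting theorem confirms the rate claimed for
ParaBlock under the original assumptions, and it corrects the two places where the
published finite-time bound fails.

\appendix

\section{Theoretical Analysis}\label{app:theory}

\subsection{Convergence Analysis}\label{app:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use the splitting \eqref{eq:split} and put
\[
\gamma=\eta\eta_lKL,\qquad \rho=(1+\eta)\eta_lKL,\qquad
\nu^2=\frac{\sigma^2}{KN},\qquad V=\frac{\sigma^2}K+\sigma_g^2,\qquad
D=\max_{k<K}\tn{e_k}.
\]
Thus $\gamma\le\rho\le\frac3{10}$ and $\nu^2\le V$. All norms are finite, because
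there are finitely many steps, the gradients grow at most linearly, and the noise
has bounded variance.

Ordered by $(t,k,i)$, the vectors $w^i_{t,k}$ are martingale differences with second
moments at most $\sigma^2$. They are therefore orthogonal in expectation to one
another, and to every $u^j_t$ of the same round.

\medskip\noindent
\emph{Drift.} We have $\tn u^2=\tn{\bar u}^2+\tn{u-\bar u}^2\le G^2+\sigma_g^2$. So for
$k\le K$, orthogonality and the triangle inequality give
\[
\Tn{\sum_{j<k}g_j}\le\sqrt{k^2\tn u^2+k\sigma^2}+kD\le K\big(\sqrt{G^2+V}+D\big).
\]
By smoothness, $\|e^i_{t,k}\|\le L\|\theta^i_{t,k}-\theta_t\|$. Centering and delaying
do not increase the norm, so \eqref{eq:gap} yields
\[
\tn{e_k}\le L\eta\eta_l\Tn{\sum_{j<K}g_j}+L\eta_l\Tn{\sum_{j<k}g_j}
\le\rho\big(\sqrt{G^2+V}+D\big).
\]
Taking the maximum over $k$ and using $1-\rho\ge\frac7{10}$, we get
\begin{equation}\label{eq:drift}
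D\le\tfrac{10}7\,\rho\sqrt{G^2+V}.
\end{equation}

\noindent
\emph{Descent.} Let $w=\frac1K\sum_k\bar w_k$ and $e=\frac1K\sum_k\bar e_k$. Then
$\ip{\bar u}w=0$, $\tn w\le\nu$ and $\tn e\le D$. The server steps
$\theta_{t+1}-\theta_t$ form the family $-\frac\gamma L(\bar u+w+e)$, and step $t$ lies
in block $b_t$. Sum the smoothness inequality
\[
f(\theta_{t+1})\le f(\theta_t)+\langle\nabla f(\theta_t),\theta_{t+1}-\theta_t\rangle
+\tfrac L2\|\theta_{t+1}-\theta_t\|^2
\]
over $t$, take expectations, and use $f(\theta_T)\ge f_*$. With $A=2L\cF/(\gamma T)$,
\begin{align}
A&\ge2\ip{\bar u}{\bar u+w+e}-\gamma\tn{\bar u+w+e}^2\notag\\
&=(2-\gamma)G^2+2(1-\gamma)\ip{\bar u}e-\gamma\tn{w+e}^2\label{eq:exact}\\
&\ge(2-\gamma)G^2-(1-\gamma)(G^2+D^2)-\gamma(\nu+D)^2\notag\\
&=G^2-\gamma\nu^2-(D^2+2\gamma\nu D).\label{eq:descent}
\end{align}

\noindent
\emph{Combining the two.} By \eqref{eq:drift} and $\gamma\nu\le\rho\sqrt{G^2+V}$,
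\begin{equation}\label{eq:five}
D^2+2\gamma\nu D\le\big(\tfrac{100}{49}+\tfrac{20}7\big)\rho^2(G^2+V)\le5\rho^2(G^2+V).
\end{equation}
Hence \eqref{eq:descent} gives
\[
(1-5\rho^2)(G^2-\gamma\nu^2)\le A+5\rho^2(\gamma\nu^2+V)\le A+6.5\,\rho^2V .
\]
Since $1-5\rho^2\ge0.55$, we obtain $G^2\le2A+\gamma\nu^2+12\rho^2V$, which is
\eqref{eq:main}.
\end{proof}

\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:published}]
Dropping nonnegative terms from \eqref{eq:R} gives
\[
R\ge\frac{8\cF}{\eta\eta_lTK}+\frac{\eta\eta_lL\sigma^2}{2N}
+(40+64\eta^2)\eta_l^2L^2K\sigma^2+240\,\eta_l^2L^2K^2\sigma_g^2 .
\]
Comparing this with \eqref{eq:main} and using $12(1+\eta)^2\le24+24\eta^2$ proves
\eqref{eq:corrected}. If $\eta\le3$, then $12(1+\eta)^2\le240$, so $R$ already covers
the whole $\sigma_g^2$ term. The comparison also leaves
$40\eta^2\eta_l^2L^2K\sigma^2$ unused. This is at least $\eta\eta_lL\sigma^2/(2N)$ when
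$\eta\eta_lKLN\ge\frac1{80}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Both $\gamma$ and $\rho$ are $\Theta(\sqrt{KN/T})$, so the first claim follows by
substitution in \eqref{eq:main}. If $T\ge(KN)^3\sigma_g^4/(\cF+\sigma^2)^2$, then
$KN\sigma_g^2/T\le(\cF+\sigma^2)/\sqrt{TKN}$, which gives the second.
\end{proof}

\subsection{Extension to Any Noise Coefficient Above One Half}\label{app:half}

Keep the hypotheses of Theorem~\ref{thm:main} and the notation of its proof. We
show that for $0<\varepsilon\le1$,
\begin{equation}\label{eq:half}
G^2\le\frac{8\cF}{\eta\eta_lTK}+(1+\varepsilon)\frac{\eta\eta_lL\sigma^2}{2N}
+\frac{24}\varepsilon\,\rho^2V .
\end{equation}
By \eqref{eq:drift},
$2GD\le3\rho G(G+\sqrt V)\le(3\rho+\varepsilon)G^2+3\rho^2V/\varepsilon$. Together with
\eqref{eq:exact} and \eqref{eq:five}, this gives
\begin{align*}
2G^2&\le A+\gamma\nu^2+\rho G^2+2GD+5\rho^2(G^2+V)\\
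&\le A+\gamma\nu^2+(\varepsilon+6\rho)G^2+(5+3/\varepsilon)\rho^2V .
\end{align*}
Insert $G^2\le2A+\gamma\nu^2+12\rho^2V$ on the right, and use
$\varepsilon+6\rho\le2.8$ and $\rho\gamma\nu^2\le\rho^2V$. The result is
\[
2G^2\le6.6A+(1+\varepsilon)\gamma\nu^2+(45+3/\varepsilon)\rho^2V,
\]
which implies \eqref{eq:half}.

\end{document}
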